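# Moment Thresholds and Low-Order Certification Limits in Adversarial Ramp Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial ramp fitting with one Gaussian signal coordinate and a $k$-dimensional noise tail of fixed positive variance, under the witness condition of Wang, Wang and Chen. Their risk bound of order $k/n$ carries an additive global optimization tolerance. We determine when this tolerance can be verified by low-order certificates: lower bounds on the empirical minimum that hold on every data set and are sums of functions of $k^{o(1)}$ observations. For small tail variance and $n=\lceil k^\alpha\rceil$ with $\alpha>1$, tolerance $k^{1+o(1)}/n$ can be verified exactly when $\alpha\ge3$. As the ramp width $\gamma$ shrinks, the critical exponent is $(2+o(1))\Lambda/\gamma$ with an explicit $\Lambda$. The same expression counts the conditional Gaussian moments needed to replace independence in tail-weight localization. For classification error we find the sharp constant as $\alpha\to\infty$. The lower bounds are unconditional within the low-order class and are matched by polynomial-time certificates. For arbitrary polynomial-time certificates we give a reduction only.

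**Keywords:** Adversarial classification, ramp loss, certification, low-degree lower bounds, moment matching

## 1 Introduction

A risk bound for approximate empirical minimizers is applied by knowing how far a fit lies above the empirical minimum. For a nonconvex loss, that minimum is not readily available. Wang, Wang and Chen [15] prove that near-optimal adversarial ramp predictors put little weight on an independent noise tail. They derive excess risk of order $k/n+\rho$ at fixed tail variance, where $\rho$ is the global optimization tolerance, and note that their solver does not certify $\rho$. We ask whether $\rho$ can be verified at the scale $k/n$, and how far tail independence can be weakened.

One moment problem answers both questions. A tail that imitates finitely many Gaussian moments can exploit the two kinks of the ramp. At angle $\theta$ from the optimum, it can change the risk by order $\theta^2$ while altering only an $O(\theta)$ fraction of observations. Let $2N_\star$ be the first even number of moments at which population curvature beats this gain.

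For low-order certificates, the smallest verifiable tolerance has order $(k^{N_\star}/n)^2$ until it reaches $k/n$ at $n=k^{2N_\star-1}$. Corollary 2 gives the range and conditions. With one signal coordinate, $N_\star=2$ at small fixed tail variance, including the baseline parameters of [15]. For narrow ramps, $N_\star\sim\Lambda/\gamma$. The verified fast rate thus needs a cubic sample size, or a much higher power, although learning needs only $n\gg k$.

*Related Work.* Testable learning [14] uses the duality between moment matching and one-sided polynomials [10,11]. The closest certification results are those of Goel et al. [9], extended to general halfspaces in [6]. For Gaussian inputs, they certify error within $\rho$ of the optimum in polynomial time when label noise stays away from $1/2$. For random labels they obtain a $k^{\Omega(1/\rho^2)}$ statistical-query bound. A Gaussian mixture falls under neither case, and we find an exponent of order $1/\rho$ together with its constant. Letting the polynomial depend on the margin, as our certificate does, follows the stripwise tests of [9].

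Our lower bounds use quiet planting [2], low-degree refutation [12] and samplewise degree [3]. Hiding a quadrature rule in one direction is due to Diakonikolas et al. [7]. Damian et al. [5] establish the corresponding detection thresholds for single-index models. We also use Littmann's extremal functions [13]; passing from weighted polynomials to entire functions is a classical principle [8].

Our contribution is the sharp moment threshold, the construction concentrated at the kinks, and the matching certification exponents. We do not prove unconditional hardness for all polynomial-time algorithms.

## 2 Model and Certificates

We use the model of [15] with principal dimension one, rescaled to unit norm bound and unit principal variance. The label $Y$ is uniform on $\{-1,1\}$ and independent of the signed observation $YX=(Z,\tau G)$. Under the model law $P$, the variables $Z\sim N(m,1)$ and $G\sim N(0,I_k)$ are independent. For $w=(w_0,b)$ with $\|w\|\le1$, set
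$$
R(w)=\mathbb E\,\phi_\gamma(w^\top YX-\varepsilon\|w\|),\qquad
\phi_\gamma(t)=\frac{(\gamma-t)_+-(-t)_+}{\gamma}. \tag{1}
$$
Let $R_n$ be the empirical risk of $n$ independent observations and $R_n^\star$ its minimum.

**Assumption 1.** *The parameters $\varepsilon,\gamma,\tau$ are positive and $m-\varepsilon>\gamma/2$. They and $m$ do not depend on $n,k$.*

The inequality is the witness condition of [15]. Assumption 1 is in force through Section 6, and constants $c,C$ never depend on $n,k$. Write $\mathcal N$ for the standard normal law, with density $\varphi$ and distribution function $\Phi$.

Unit vectors have the form $w_{\theta,v}=(\cos\theta,v\sin\theta)$ with $0\le\theta\le\pi$ and $\|v\|=1$. The margin is $M+s\,v^\top G$, where
$$
M=Z\cos\theta-\varepsilon,\qquad s=\tau\sin\theta .
$$
Put $w^*=(1,0)$ and $\mathcal E(\theta)=R(w_{\theta,v})-R(w^*)$. The Gaussian risk is
$$
R(w_{\theta,v})=\int_0^1\Phi\left(\frac{\gamma y+\varepsilon-m\cos\theta}{\sqrt{\cos^2\theta+\tau^2\sin^2\theta}}\right)dy. \tag{2}
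$$
Let $f_0=\varphi(m-\varepsilon)$ and $f_1=\varphi(m-\varepsilon-\gamma)$. Expanding (2) gives $\mathcal E(\theta)=h\theta^2+O(\theta^4)$, as in the revised version of [15], with
$$
h=\frac{I+\tau^2(f_1-f_0)}{2\gamma}>0,\qquad I=\int_\varepsilon^{\varepsilon+\gamma}z\varphi(z-m)\,dz. \tag{3}
$$

We quote three facts from [15, Proposition 1, Theorem 2 and the proof of Corollary 2]. Normalizing $w$ to the sphere never increases its loss. The growth bound $\mathcal E(\theta)\ge c\theta^2$ holds on $[0,\pi]$, also when $\tau=0$. With probability at least $1-\eta$, the gap $R_n(w^*)-R_n^\star$ is at most $C\{k+\log((1+\log n)/\eta)\}/n$. For $n$ polynomial in $k$, integration gives
$$
\|R_n(w^*)-R_n^\star\|_{L^2}\le Ck/n. \tag{4}
$$
All $L^p$ norms of statistics are taken under $P$.

*Certificates.* A *certificate* is a statistic $L$ with $L\le R_n^\star$ on every data set. For any fit $\hat w$ it verifies the tolerance $R_n(\hat w)-L$, which is at least the *slack* $R_n^\star-L$. A statistic has *order* $d$ if it is a finite sum of square-integrable functions, each involving at most $d$ observations. These functions may be arbitrarily expensive and may use the true parameters and $w^*$. The class contains all polynomials of degree $d$ in the data. Define
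$$
\rho_d(n,k)=\inf\{\|R_n^\star-L\|_{L^2}:\ L\text{ is a certificate of order }d\}. \tag{5}
$$

## 3 Moment Envelopes at a Kink

For $N\ge1$, let $\mathcal M_N$ be the set of laws on $\mathbb R$ whose first $2N$ moments match those of $\mathcal N$. We need the following form of classical duality [11].

**Lemma 1 (Moment Duality).** *For Lipschitz $f$,*
$$
\inf_{\nu\in\mathcal M_N}\int f\,d\nu=\max\Big\{\int p\,d\mathcal N:\ p\le f,\ \deg p\le2N\Big\}.
$$
*The infimum is unchanged if $\nu$ must have finite support and match $2N+1$ moments.*

*Proof.* Let $\mathcal C$ be the convex hull of the curve $(x,\dots,x^{2N+1})$. The Gaussian moment vector $z_0$ is interior to $\mathcal C$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive Gaussian mean.

For $z\in\mathcal C$, let $V(z)$ be the infimum of $\int f\,d\nu$ over finitely supported laws with moment vector $z$. This function is finite and convex. A supporting affine function at $z_0$ gives a polynomial $p\le f$ of degree at most $2N+1$ with $\int p\,d\mathcal N=V(z_0)$. Since $f$ grows at most linearly, $p$ cannot have odd degree $2N+1\ge3$. Hence $\int f\,d\nu\ge V(z_0)$ on all of $\mathcal M_N$. The reverse inequalities are immediate. $\square$

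Define
$$
D_\nu(t)=\int(t-x)_+\,d(\nu-\mathcal N)(x),\qquad
a_N^\pm(t)=\sup_{\nu\in\mathcal M_N}\pm D_\nu(t),\qquad A_N^\pm=\int a_N^\pm(t)\,dt. \tag{6}
$$
The functions $D_\nu$ and $a_N^\pm$ are 1-Lipschitz, and $a_N^\pm\ge0$. By (1), for $s>0$,
$$
\int\phi_\gamma(M+sx)\,d(\nu-\mathcal N)(x)=\frac s\gamma\left[D_\nu\Big(\frac{\gamma-M}s\Big)-D_\nu\Big(-\frac Ms\Big)\right]. \tag{7}
$$

For centered $\nu$, the quantity $\int(t-x)_+d\nu-t_+$ equals $\int(\pm x-|t|)_+d\nu$, with the sign of $t$. For $\nu\in\mathcal M_2$, the bounds $\int x_+d\nu\le1/2$ and $(x-y)_+\le27x^4/(256y^3)$ therefore give
$$
0\le\int(t-x)_+d\nu-t_+\le u(t):=\min\Big\{\frac12,\frac{81}{256|t|^3}\Big\},\qquad\int u\le\frac43. \tag{8}
$$
For $\nu=\mathcal N$, the quantity bounded in (8) has integral $1/2$. Thus $a_N^\pm\le u$, $A_N^-\le1/2$ and $A_N^+\le5/6$ whenever $N\ge2$.

**Lemma 2 (Sharp Envelopes).** *We have $A_1^+=\infty$. With $c_+=1/24$ and $c_-=1/12$, the functions $Na_N^\pm$ converge to $\pi^2c_\pm\varphi$ in $L^1(\mathbb R)$.*

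*Proof.* For $t\ge1$, put mass $1/(8t^2)$ at each of $\pm2t$ and the rest at zero. This law gives $a_1^+(t)\ge1/(8t)-u(t)$, so $A_1^+=\infty$.

*Low frequencies.* Let $H_j$ be the monic Hermite polynomials, and set $p_y(x)=e^{-y^2/2}\sum_{j<N}(iy)^jH_j(x)/j!$. The recurrence $xH_j=H_{j+1}+jH_{j-1}$ gives
$$
(\partial_y-ix)p_y=ie^{-y^2/2}\frac{(iy)^{N-1}}{(N-1)!}\,(iyH_{N-1}-H_N).
$$
For every $\nu\in\mathcal M_N$, the squared $L^2(\nu)$ norm of this polynomial is $(N+y^2)e^{-y^2}y^{2N-2}/(N-1)!$. This increases with $|y|$ while $y^2\le N-1$. In that range, integrating $\partial_y(e^{-iyx}p_y)$ from $p_0=1$ and using $N!\ge(N/e)^N$ yields
$$
\|e^{iyx}-p_y\|_{L^2(\nu)}^2\le2N^2(ze^{1-z})^N,\qquad z=y^2/N.
$$
The polynomial $p_y^2$ has the same integral under $\nu$ and $\mathcal N$, and it approximates $e^{2iyx}$ under both. Write $\sigma=\nu-\mathcal N$. For fixed $\eta\in(0,1)$ and large $N$, we conclude that uniformly in $\nu$,
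$$
|\hat\sigma(\xi)|\le e^{-cN}\min\{1,\xi^2\}\qquad\text{for }|\xi|\le2\eta\sqrt N. \tag{9}
$$

*Upper envelopes.* The extremal functions for $x_+$ are [13]
$$
U^+(x)=\frac{\cos^2\pi x}{\pi^2}\Big(1+\sum_{j\ge0}\frac x{(x-j-\frac12)^2}\Big),\qquad
U^-(x)=\frac{\sin^2\pi x}{\pi^2}\Big(1+\frac1{2x}+\sum_{j\ge1}\frac x{(x-j)^2}\Big).
$$
They are entire of exponential type $2\pi$ and satisfy $U^-\le x_+\le U^+$. Their errors $|U^\pm-x_+|$ are bounded and have integrals $c_\pm$.

Put $\ell=\pi/(\eta\sqrt N)$, $U_\ell^\pm(x)=\ell U^\pm(x/\ell)$ and $E_\ell^\pm=U_\ell^\pm-x_+$. The function $U_\ell^\pm*\sigma=D_\nu+E_\ell^\pm*\sigma$ is continuous and integrable. Its Fourier transform is $\hat\sigma(\xi)(\hat E_\ell^\pm(\xi)-\xi^{-2})$, which vanishes for $|\xi|>2\pi/\ell=2\eta\sqrt N$ by the Paley–Wiener theorem. Fourier inversion and (9) make this function uniformly exponentially small. The one-sided inequalities then give
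$$
a_N^\pm\le|E_\ell^\pm|*\varphi+e^{-cN}.
$$
Moreover, $\ell^{-2}|E_\ell^\pm|*\varphi\to c_\pm\varphi$ in $L^1$. Use the last display on $|t|\le N$, use $a_N^\pm\le u$ elsewhere, and then let $\eta\uparrow1$. This proves
$$
\int(Na_N^\pm-\pi^2c_\pm\varphi)_+\to0. \tag{10}
$$

*Attainment.* If $H_N(t)\ne0$, the quadrature rule with $N+1$ nodes, one prescribed at $t$, is a law in $\mathcal M_N$. Its mass at $t$ is $\lambda_N(t)=1/\sum_{j\le N}H_j(t)^2/j!$ [1]. Mehler's formula reads
$$
\sum_jz^jH_j(t)^2/j!=(1-z^2)^{-1/2}e^{t^2z/(1+z)}.
$$
Letting $z\uparrow1$ and applying Karamata's Tauberian theorem gives
$$
\sqrt N\lambda_N(t)\to\pi\varphi(t). \tag{11}
$$
For this rule and $y>0$,
$$
D_\nu(t+y)+D_\nu(t-y)-2D_\nu(t)\ge y\lambda_N(t)-\int(y-|x-t|)_+\varphi(x)\,dx.
$$
Bound the left side by the envelopes and integrate over $t$. We obtain $2(A_N^++A_N^-)\ge y\int\lambda_N-y^2$. Choosing $y=\frac12\int\lambda_N$ and using Fatou's lemma gives
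$$
\liminf N(A_N^++A_N^-)\ge\pi^2/8=\pi^2(c_++c_-).
$$
Together with (10), this forces the negative parts to vanish as well. $\square$

## 4 Tail Localization Without Independence

Define the worst-case excess risk and the remaining curvature by
$$
Q_N(\theta)=\mathbb E\inf_{\nu\in\mathcal M_N}\int\phi_\gamma(M+sx)\,d\nu(x)-R(w^*),\qquad
\Gamma_N=h-\frac{\tau^2}\gamma(f_0A_N^++f_1A_N^-). \tag{12}
$$
Both are nondecreasing in $N$. Let $N_\star$ be the least $N$ with $\Gamma_N>0$. Let $\bar N$ be the least $N\ge N_\star$ with $\inf_{0<\theta\le\pi}Q_N(\theta)/\theta^2>0$. Finally, put
$$
\Lambda=\frac{\pi^2\tau^2}{4\{\varepsilon+\tau^2(m-\varepsilon)\}}. \tag{13}
$$

Given a family of laws $(\nu_z)$ and a unit vector $v$, define a *planted law* $P_v$. Keep $Z\sim N(m,1)$, draw $v^\top G$ from $\nu_Z$, and let the component of $G$ orthogonal to $v$ be an independent standard Gaussian. If every $\nu_z$ matches $j$ moments, all moments of $G$ given $Z$ through degree $j$ are Gaussian. Predictors with $b=0$ have the same risk under $P_v$ and $P$.

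**Lemma 3 (Planting Near the Kinks).** *Let $N\ge2$ and $\Gamma_{N-1}<0$. There is a finite set $\mathcal V$ of laws, each matching $2N-1$ moments and having bounded density relative to $\mathcal N$, with the following property. For every sufficiently small $\theta>0$, some family $\nu_z\in\mathcal V\cup\{\mathcal N\}$ satisfies, for all $k$ and $v$,*
$$
\mathbb P(\nu_Z\ne\mathcal N)\le C\theta,\qquad R_{P_v}(w_{\theta,v})\le R(w^*)-c\theta^2. \tag{14}
$$

*Proof.* Choose $T<\infty$ with $(\tau^2/\gamma)\int_{-T}^T(f_0a_{N-1}^++f_1a_{N-1}^-)>h$. Partition $[-T,T]$ finely. At one point of each cell, take near-maximizers in (6) that are finitely supported and match $2N-1$ moments, as Lemma 1 allows. The Lipschitz property gives piecewise constant families $\nu_t^\pm$ with
$$
\frac{\tau^2}\gamma\int_{-T}^T\big[f_0D_{\nu_t^+}(t)-f_1D_{\nu_t^-}(t)\big]dt>h .
$$
Smooth each law by replacing $x$ with $\sqrt{1-\zeta^2}\,x+\zeta g$, where $g\sim\mathcal N$ is independent. This preserves the matched moments and makes the density ratio bounded. For small fixed $\zeta>0$, it also preserves the strict inequality.

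Use $\nu_t^+$ when $M=-st$ and $\nu_t^-$ when $M=\gamma-st$, for $|t|\le T$. Use $\mathcal N$ elsewhere. For small $\theta$, these two windows are disjoint and have probability $O(\theta)$. Let $\psi_\theta$ be the density of $M$. By (7), planting changes the risk of $w_{\theta,v}$ by
$$
\frac{s^2}\gamma\int_{-T}^T\Big\{\psi_\theta(-st)\big[D_{\nu_t^+}(t+\tfrac\gamma s)-D_{\nu_t^+}(t)\big]+\psi_\theta(\gamma-st)\big[D_{\nu_t^-}(t)-D_{\nu_t^-}(t-\tfrac\gamma s)\big]\Big\}dt.
$$
As $\theta\to0$, the two densities tend to $f_0$ and $f_1$, and the terms at $t\pm\gamma/s$ vanish. Adding $\mathcal E(\theta)=h\theta^2+O(\theta^4)$ proves (14). $\square$

**Theorem 1 (Moment Threshold).** *Under Assumption 1, $2\le N_\star\le\bar N<\infty$, and the following hold.*

1. *Consider any law with $Z\sim N(m,1)$ such that, for every unit $v$, the conditional law of $v^\top G$ given $Z$ lies in $\mathcal M_{\bar N}$. Its risk satisfies $R(w)-R(w^*)\ge c\|b\|^2$ on the unit ball.*
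2. *If $\Gamma_{N-1}<0$, there is a law with $Z\sim N(m,1)$ and Gaussian conditional tail moments through degree $2N-1$ for which every population minimizer has $b\ne0$. This always applies to $N=2$.*
3. *For fixed $m,\varepsilon,\gamma$ and sufficiently small $\tau$, $N_\star=\bar N=2$.*
4. *For fixed $m,\varepsilon,\tau$ and $\gamma\to0$, both $\gamma N_\star$ and $\gamma\bar N$ tend to $\Lambda$. If $\gamma N\to\lambda\in(0,\Lambda)$, then eventually $\Gamma_{N-1}<0$.*

*Proof.* Lemma 2 gives $\Gamma_1=-\infty$ and $\Gamma_N\to h$, so $2\le N_\star<\infty$. For $0<\theta\le\pi/3$, identity (7) gives
$$
Q_N(\theta)\ge\mathcal E(\theta)-\frac{s^2}\gamma\int\big[\psi_\theta(-st)a_N^+(t)+\psi_\theta(\gamma-st)a_N^-(t)\big]dt. \tag{15}
$$
By dominated convergence, $Q_{N_\star}(\theta)\ge c\theta^2$ on some interval $[0,\theta_1]$.

Let $\omega_N$ be the largest Kolmogorov distance from $\mathcal N$ within $\mathcal M_N$. The method of moments and continuity of $\Phi$ give $\omega_N\to0$. Since the ramp is an average of half-line indicators,
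$$
Q_N(\theta)\ge\mathcal E(\theta)-\omega_N. \tag{16}
$$
This covers $[\theta_1,\pi]$ for large $N$, so $\bar N<\infty$.

Part 1 follows on the sphere from the definition of $\bar N$, and on the ball by normalization. Part 2 follows from (14), because no tail-free predictor has risk below $R(w^*)$.

For part 3, let $\mathcal E^\circ(\theta)=\mathbb E\phi_\gamma(M)-R(w^*)\ge c\theta^2$ be the excess risk at $\tau=0$. From (8) and its consequences,
$$
\Gamma_2\ge\frac1\gamma\Big(\frac I2-\frac43\tau^2f_0\Big),\qquad
Q_2(\theta)\ge\mathcal E^\circ(\theta)-\frac s\gamma\min\Big\{\frac12,\frac{4s}{3\sqrt{2\pi}\,|\cos\theta|}\Big\}. \tag{17}
$$
The last term is $O(\tau^2\theta^2)$ for $\theta\le\pi/3$ and $O(\tau)$ elsewhere, which proves part 3.

For part 4, let $\gamma\to0$ and $\gamma N\to\lambda\in(0,\infty)$. For later use we allow $\varepsilon$ to vary, through either sign, with a limit in $[0,m)$. Evaluate $f_0$ and $\Lambda$ at that limit. Formula (2) is smooth in all parameters and even in $\theta$. Hence, as $\theta\to0$ jointly with $\gamma$, both $h$ and $\mathcal E(\theta)/\theta^2$ tend to
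$$
h_0=\tfrac12f_0\{\varepsilon+\tau^2(m-\varepsilon)\}=\frac{\pi^2\tau^2f_0}{8\Lambda}.
$$
Lemma 2 gives $\Gamma_N\to h_0(1-\Lambda/\lambda)$. By the $L^1$ convergence in that lemma, the right side of (15) divided by $\theta^2$ has the same limit along every sequence $\theta\to0$.

If instead $\theta$ has a positive limit, (16) keeps $Q_N(\theta)$ bounded below by a positive constant. Indeed,
$$
\frac{m\cos\theta-\varepsilon}{\sqrt{\cos^2\theta+\tau^2\sin^2\theta}}<m-\varepsilon\qquad(0<\theta\le\pi,\ 0\le\varepsilon<m). \tag{18}
$$
By compactness, $\bar N\le N$ eventually when $\lambda>\Lambda$. When $\lambda<\Lambda$, eventually $\Gamma_{N-1}\le\Gamma_N<0$. $\square$

*The Baseline Configuration.* The experiments of [15] use $m=2$, $\varepsilon=1/4$, $\gamma=1$ and $\tau=0.15$. Here $I>0.158$, so $\Gamma_2>0$ by (17). For $\theta\le\pi/3$ and $z\in[1/4,5/4]$, the normal density on $[z-2,z\sec\theta-2]$ is at least $\varphi(z-2)$. Hence
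$$
\mathcal E^\circ(\theta)\ge I(\sec\theta-1)\ge0.079\sin^2\theta/\cos\theta,
$$
whereas the last term in (17) is at most $0.012\sin^2\theta/\cos\theta$. For $\theta\ge\pi/3$ that term is at most $0.075$, while $\mathcal E^\circ\ge0.158$. The latter bound follows from monotonicity up to $\pi/2$ and from $\mathbb E\phi_\gamma(M)\ge\Phi(2)$ afterwards. Thus $N_\star=\bar N=2$: four conditional moments localize the tail, and three do not.

## 5 A Lower Bound on Verified Tolerance

The next lemma is the usual low-degree calculation [3,5], with the amount of planting kept explicit.

**Lemma 4 (Low-Order Transfer).** *Let every $\nu_z$ match $2N-1$ moments, and put $g_v=dP_v/dP-1$ and $\chi=\mathbb Eg_v^2$. Suppose $x:=e(2N)^Nn\chi d^{N-1}/k^N<1$. For $v$ uniform on the sphere and every statistic $F$ of order $d$,*
$$
\mathbb E_v\mathbb E_{P_v^n}F\le(1-x)^{-1/2}\|F\|_{L^2}.
$$

*Proof.* Let $g_{v,i}$ be $g_v$ at observation $i$. Expand the likelihood ratio $\prod_i(1+g_{v,i})$. Each product of more than $d$ factors is orthogonal to $F$. The left side is therefore $\mathbb E[FS]$, where $S=\mathbb E_v\sum_{|J|\le d}\prod_{i\in J}g_{v,i}$.

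Given $Z$, the Hermite expansion of $g_v$ in $v^\top G$ has no terms below degree $2N$. Thus $|\mathbb Eg_vg_{v'}|\le\chi(v^\top v')^{2N}$. For independent uniform directions, $\mathbb E(v^\top v')^{2j}\le(2j/k)^j$. Distinct sets $J$ give orthogonal terms, so
$$
\mathbb ES^2\le1+\sum_{i=1}^d\Big(\frac{en\chi}i\Big)^i\Big(\frac{2Ni}k\Big)^{Ni}\le\sum_{i\ge0}x^i .
$$
Apply Cauchy–Schwarz. $\square$

**Theorem 2 (Certification Lower Bound).** *Suppose Assumption 1 holds, $N\ge2$ and $\Gamma_{N-1}<0$. For all $n,k,d$, every certificate of order $d$ satisfies*
$$
\|R_n(w^*)-L\|_{L^2}\ge c\min\Big\{1,\frac{k^N}{nd^{N-1}}\Big\}^2, \tag{19}
$$
*with $c$ independent of $d$. For $n$ polynomial in $k$, $\rho_d(n,k)$ is at least the right side minus $Ck/n$.*

*Proof.* Apply Lemma 3 with $\theta=c'\min\{1,k^N/(nd^{N-1})\}$. The density ratios are bounded and differ from one with probability $O(\theta)$, so $\chi\le C\theta$. For small $c'$, Lemma 4 applies with $x\le1/2$.

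The statistic $F=R_n(w^*)-L$ has order $d$. Validity of $L$ gives $F\ge R_n(w^*)-R_n(w_{\theta,v})$ on every data set. By (14), $\mathbb E_{P_v^n}F\ge c\theta^2$ for every $v$. Lemma 4 proves (19), and (4) gives the final claim. $\square$

**Corollary 1 (Reduction for General Certificates).** *Under the assumptions of Theorem 2, let $n=\lceil k^\alpha\rceil$ with $1<\alpha<2N-1$. Suppose a polynomial-time certificate of any order has slack $O_{\mathbb P}(k^{-2\beta})$, where $\beta>(\alpha-N)_+$. Then, for some $\delta>0$, the following problem has a polynomial-time test with vanishing error.*

*The input has one batch of $\lceil k^{N-\delta}\rceil$ independent vectors in $\mathbb R^k$ for each $\nu\in\mathcal V$. Under the null, all are standard Gaussian. Under the alternative, batch $\nu$ has law $\nu$ along one common unknown direction and is independently standard Gaussian in the orthogonal directions.*

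*Proof.* Choose $(\alpha-N)_+<\beta'<\min\{\beta,(\alpha-1)/2\}$ and put $\theta=k^{-\beta'}$. Simulate the labels and $Z_1,\dots,Z_n$. When $\nu_{Z_i}\ne\mathcal N$, take $G_i$ from the corresponding batch; otherwise simulate it. This uses $O_{\mathbb P}(k^{\alpha-\beta'})$ input vectors, and $\alpha-\beta'<N$.

Under the null, (4) gives $R_n(w^*)-L=o_{\mathbb P}(\theta^2)$. Under the alternative, validity and (14) make this statistic at least $c\theta^2-O_{\mathbb P}(\theta/\sqrt n)$. Threshold it at $c\theta^2/2$. $\square$

Such a test would beat the conjectured $k^N$ detection threshold for fixed single-index models that match $2N-1$ conditional moments [5].

## 6 Matching Certificates and the Critical Exponent

**Theorem 3 (Spectral Certificate).** *Under Assumption 1, let $n=\lceil k^\alpha\rceil$ with $\alpha>\bar N$. For each $\delta>0$, there is a polynomial-time certificate of bounded order, using the model parameters and principal axis, such that for large $k$,*
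$$
\|R_n^\star-L\|_{L^2}\le\|R_n(w^*)-L\|_{L^2}\le k^\delta\Big\{\frac kn+\Big(\frac{k^{N_\star}}n\Big)^2\Big\}. \tag{20}
$$

*Proof.* It suffices to take $\delta<(\alpha-\bar N)/2$ and prove the bound with factor $Ck^{4\delta}$. Use the grid $\Theta=\{\pi i/n^2:1\le i\le n^2\}$. Set $N(\theta)=N_\star$ for $\theta\le\theta_1$ and $N(\theta)=\bar N$ otherwise. Then $Q(\theta):=Q_{N(\theta)}(\theta)\ge c\theta^2$.

*Polynomial minorants.* For each $\theta$ and $Z$, apply Lemma 1 at index $N(\theta)$ to $f(x)=\phi_\gamma(M+sx)$. Let $p=\sum_jc_j(\theta,Z)H_j$ be the optimal polynomial of least coefficient norm. It is semialgebraic in $(M,s)$, hence measurable, and $\mathbb Ec_0=R(w^*)+Q(\theta)$.

Let $\kappa$ be the distance from $M$ to $\{0,\gamma\}$. Put $l(x)=\phi_\gamma(M)+s\phi_\gamma'(M)x$, using either one-sided derivative at a kink. Then $|f-l|\le(s|x|-\kappa)_+/\gamma$. Every $\nu\in\mathcal M_1$ therefore satisfies
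$$
\int|f-l|\,d\nu\le r:=\frac s\gamma\min\{1,s/\kappa\},
$$
where $r=0$ if $s=0$. Optimality gives $\int(f-p)\,d\mathcal N\le2r$. Since $f-p\ge0$, it follows that $\int|p-l|\,d\mathcal N\le3r$.

Norms on polynomials of bounded degree are equivalent, so the coefficients of $p-l$ are $O(r)$. For $\theta\le\pi/3$, the density of $M$ is bounded, which gives $\mathbb Er^2\le C\theta^3$. For larger $\theta$ this bound is trivial. Consequently,
$$
|c_0-\phi_\gamma(Z-\varepsilon)|\le C\theta(1+|Z|),\qquad|c_j|\le C\theta\ \ (j\ge1),\qquad\mathbb Ec_j^2\le C\theta^3\ \ (j\ge2). \tag{21}
$$

*Matrix bounds.* Let $\mathbf H_j(G)$ be the symmetric Hermite tensor, so that $\langle\mathbf H_j(G),v^{\otimes j}\rangle=H_j(v^\top G)$ for unit $v$. For $j\ge1$ it is centered, and every tensor $T$ satisfies
$$
\mathbb E\langle\mathbf H_j(G),T\rangle^2\le j!\,\|T\|_F^2. \tag{22}
$$
Regard it as a $k^{\lfloor j/2\rfloor}\times k^{\lceil j/2\rceil}$ matrix. By (22), both $\mathbb E\mathbf H_j\mathbf H_j^\top$ and $\mathbb E\mathbf H_j^\top\mathbf H_j$ have norm at most $j!\,k^{\lceil j/2\rceil}$. Every fixed $L^p$ norm of $\|\mathbf H_j\|_F$ is $O(k^{j/2})$. Define
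$$
W_{\theta,0}=\frac1n\sum_i\big[c_0(\theta,Z_i)-\phi_\gamma(Z_i-\varepsilon)\big]-Q(\theta),\qquad
W_{\theta,j}=\frac1n\sum_ic_j(\theta,Z_i)\mathbf H_j(G_i).
$$
On every data set and for every unit $v$, the minorants give
$$
R_n(w_{\theta,v})-R_n(w^*)\ge Q(\theta)-\sum_{j=0}^{2N(\theta)}\|W_{\theta,j}\|_{\rm op}. \tag{23}
$$

We use the matrix moment inequality [4, Theorem A.1], after symmetrization and Hermitian dilation. For i.i.d. centered matrices $V_i$ of size polynomial in $k$ and fixed $p\ge2$, it gives
$$
\Big\|\,\big\|\textstyle\sum_iV_i\big\|_{\rm op}\Big\|_{L^p}\le C\log k\,\Big(\sqrt{n\varsigma}+\big\|\max_i\|V_i\|_{\rm op}\big\|_{L^p}\Big),
$$
where $\varsigma=\max\{\|\mathbb EV_1V_1^\top\|_{\rm op},\|\mathbb EV_1^\top V_1\|_{\rm op}\}$. Bounding the maximum through arbitrarily high fixed moments costs a factor $k^{o(1)}$. Independence of $Z$ and $G$, together with (21), gives uniformly on $\Theta$
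$$
\big\|\,\|W_{\theta,j}\|_{\rm op}\big\|_{L^p}\le k^{o(1)}y_\theta,\qquad
y_\theta=\theta\sqrt{\frac kn}+\theta^{3/2}\sqrt{\frac{k^{N(\theta)}}n}+\theta\,\frac{k^{N(\theta)}}n. \tag{24}
$$

*The certificate.* Put $t_\theta=k^\delta y_\theta$ and $\bar\rho=\max_{\theta\in\Theta}[(2\bar N+1)t_\theta-Q(\theta)]_+$. We have $\max_\theta t_\theta\to0$, so angles above $\theta_1$ eventually contribute nothing to $\bar\rho$. For the remaining angles, Young's inequality gives
$$
\bar\rho\le Ck^{4\delta}\{k/n+(k^{N_\star}/n)^2\}.
$$
For an integer $q\ge1$, define
$$
L=R_n(w^*)-\bar\rho-\frac\pi{\gamma n^3}\sum_i\|X_i\|-\sum_{\theta\in\Theta}\sum_jt_\theta^{1-2q}\operatorname{tr}\big[(W_{\theta,j}W_{\theta,j}^\top)^q\big].
$$
This statistic has order $2q$. It is a certificate by (23) and the inequality $\|W\|_{\rm op}\le t+t^{1-2q}\operatorname{tr}[(WW^\top)^q]$; the third term pays for rounding the angle to $\Theta$.

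That term has $L^2$ norm $O(\sqrt k/n^2)$. By (24) with $p=4q$, the last sum has $L^2$ norm at most $n^2k^{\bar N-2q\delta+o(1)}$. This is below $1/n$ for a large fixed $q$, which proves (20).

Each minorant solves a semialgebraic problem of fixed size, each $Q(\theta)$ is a one-dimensional integral, and the matrices have polynomial size. Thus $L$ can be evaluated from below, to any inverse-polynomial accuracy, in polynomial time. $\square$

**Corollary 2 (Critical Exponent).** *Suppose Assumption 1 holds, $\Gamma_{N_\star-1}\ne0$ and $\bar N<2N_\star-1$. Let $n=\lceil k^\alpha\rceil$ with $\alpha>1$, and let $d\to\infty$ with $d=k^{o(1)}$. Then $\rho_d(n,k)$ is bounded away from zero for $\alpha<N_\star$, and*
$$
\rho_d(n,k)=k^{2(N_\star-\alpha)+o(1)}\qquad\text{for }\bar N<\alpha<2N_\star-1.
$$
*Moreover, $\rho_d(n,k)\le k^{1+o(1)}/n$ if and only if $\alpha\ge2N_\star-1$.*

*Proof.* Combine Theorem 2 at $N=N_\star$ with Theorem 3. The term $(k^{N_\star}/n)^2$ exceeds $k/n$ by a power of $k$ exactly when $\alpha<2N_\star-1$. $\square$

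Both extra conditions hold when $\bar N=2$. The critical exponent is therefore three for small $\tau$ and at the baseline.

In general, the first condition excludes only countably many $\tau$, since for $N\ge2$ the quantity $\Gamma_N$ is affine in $\tau^2$ and positive at zero. The second holds for all small $\gamma$ by Theorem 1. Even at an excluded $\tau$, Theorem 2 applies with $N\sim\lambda/\gamma$ for every $\lambda<\Lambda$. The critical exponent is thus $(2+o(1))\Lambda/\gamma$ in every case.

**Proposition 1 (Unknown Axis).** *Under the assumptions of Theorem 3, a polynomial-time certificate that is not given the principal axis has slack at most the right side of (20), with probability tending to one.*

*Proof.* Split the sample in two. Apply the construction to each half, taking as axis the normalized signed mean $\hat u$ of the other half. Validity holds for every axis, and the size-weighted average of the two outputs is at most $R_n^\star$.

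With probability tending to one, the angle $\vartheta$ between $\hat u$ and $w^*$ is at most $\sqrt{k/n}\log k$. Condition on such a $\hat u$. Up to an orthogonal map of the tail, the coordinates have been rotated by $\vartheta$ in one plane. Only a nondegenerate bivariate Gaussian law changes, and its parameters change by $O(\vartheta)$. The new law thus has density $1+g$ relative to $P$, with $\|g\|_{L^p}\le C_p\vartheta$ for each fixed $p$ and large $k$.

By Cauchy–Schwarz, (21) and (22), the mean of $W_{\theta,j}$ has norm $O(\theta\vartheta)$. Apply Hölder's inequality with a large exponent on $1+g$, and use (21), Gaussian hypercontractivity and $\theta\ge n^{-2}$. The variance and moment bounds then lose only a factor $k^{o(1)}$, so (24) persists.

Each output is therefore within the required slack of that half's empirical risk at $\hat u$. Since $R(\hat u)\ge R(w^*)$, Chebyshev's inequality shows that this risk is at least the half's empirical risk at $w^*$ minus $O_{\mathbb P}(\vartheta/\sqrt n)$. Average the two bounds and use $R_n(w^*)\ge R_n^\star$. $\square$

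## 7 The Sharp Constant for Classification Error

For unit $w$, let $\operatorname{err}_n(w)=n^{-1}\sum_i\mathbf 1\{w^\top Y_iX_i\le\varepsilon\}$. Define $\rho_d^{01}(n,k)$ as in (5), with $\min_w\operatorname{err}_n(w)$ in place of $R_n^\star$.

**Theorem 4 (Classification Slack).** *Fix $\tau>0$ and $0\le\varepsilon<m$. Let $n=\lceil k^\alpha\rceil$, and let $d\to\infty$ with $d=k^{o(1)}$. As $\alpha\to\infty$, both $\liminf_k\rho_d^{01}(n,k)$ and $\limsup_k\rho_d^{01}(n,k)$ equal*
$$
(1+o(1))\,\frac{\Lambda\,\varphi(m-\varepsilon)}{2\alpha}.
$$
*For each fixed $\alpha$, the certificate giving the upper bound runs in polynomial time.*

*Proof.* By (18), the population minimum is $e^*=\Phi(\varepsilon-m)$. For $\alpha>1$, the VC inequality gives $\min\operatorname{err}_n\to e^*$ in $L^2$.

For the upper bound, take $N=\lceil\alpha\rceil-1$ and $\gamma=\lambda/N$ with $\lambda>\Lambda$. Since $\phi_\gamma(t+\gamma)\le\mathbf 1\{t\le0\}$, it suffices to certify the ramp risk on the sphere with radius $\varepsilon-\gamma$. For large $\alpha$, the proof of Theorem 1(4) gives $Q_N(\theta)\ge c\theta^2$ for this radius. That is the only geometric input to the proof of Theorem 3, which we run with $N(\theta)=N$. As $k\to\infty$, the resulting certificate converges in $L^2$ to
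$$
\frac1\gamma\int_0^\gamma\Phi(\varepsilon-m-t)\,dt=e^*-(1+o(1))\frac{f_0\gamma}2 .
$$
Let $\lambda\downarrow\Lambda$.

For the lower bound, take $N=\lfloor\alpha\rfloor+1$. Let $K(t)$ be the supremum of $\Phi(t)-\nu((-\infty,t))$ over $\mathcal N$ and the finitely supported laws in $\mathcal M_N$. Then $K\ge0$. The quadrature rule with a node at $t$ and its reflection give $K(t)+K(-t)\ge\lambda_N(t)$ for all but finitely many $t$.

Fix $T,y>0$ and put $\theta=y/\sqrt N$. When $M=-st$, an error occurs exactly when $v^\top G\le t$. Partition $[-T,T]$ finely and plant on each cell a near-maximizer for its right endpoint. Smooth these finitely many laws as in Lemma 3; their distribution functions converge almost everywhere as $\zeta\to0$.

The function $K$ is a difference of monotone functions, hence Riemann integrable. Up to an arbitrarily small loss, planting therefore lowers the error of $w_{\theta,v}$ by at least
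$$
s\int_{-T}^T\psi_\theta(-st)K(t)\,dt\ge\frac{\pi\tau f_0y\,(2\Phi(T)-1)-o(1)}{2N},
$$
where we used (11) and Fatou's lemma. Before planting, its excess error is $(h_0y^2+o(1))/N$. Choose $y=\pi\tau f_0/(4h_0)$ and let $T$ be large. The planted error is then below $e^*$ by at least
$$
(1-o(1))\frac{\pi^2\tau^2f_0^2}{16h_0N}=(1-o(1))\frac{\Lambda f_0}{2N}.
$$
The planted family does not depend on $k$, and $N>\alpha$. Lemma 4 thus applies to $F=e^*-L$ with $x\to0$, and transfers this gap to $\|e^*-L\|_{L^2}$. $\square$

For the spherical mixture without attack, $\tau=1$ and $\varepsilon=0$, the optimal low-order slack is asymptotic to $\pi^2\varphi(m)/(8m\alpha)$.

## 8 Discussion

Tail-weight localization survives when independence is replaced by finitely many conditional moments. Those same moments determine the polynomial sample cost of verifying the fast rate. These results do not weaken the risk bounds of [15]. A user who trusts the Gaussian model can bound the tolerance in probability through (4); our lower bounds concern guarantees that remain valid without that trust.

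We treat one signal coordinate and fixed $\tau>0$, so tails whose variance shrinks with $k$ are not covered. At small $\tau$, Lemma 3 relies on the logarithmic divergence of $A_1^+$. Its constants are then extremely small, and (19) has no numerical force at the sample sizes simulated in [15]. We have not shown that $N_\star=\bar N$ in general, nor determined the slack for $N_\star\le\alpha\le\bar N$. Hardness beyond low-order certificates remains conditional on the detection problem in Corollary 1.
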